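\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\searchprob}[3]{%
  \begin{center}\fbox{\begin{minipage}{0.93\linewidth}
  \textsc{#1}\\[0.2ex]\textbf{Input:} #2\\[0.2ex]\textbf{Goal:} #3
  \end{minipage}}\end{center}}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Claim}[Th]{Claim}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\DeclareMathOperator\cost{cost}
\DeclareMathOperator\OPT{OPT}
\DeclareMathOperator\df{def}

\title{The worst-case cost of stabilizing\\ roommates problems with capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
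\maketitle

\begin{abstract}
A roommates instance, with or without capacities, may have no stable solution. B\'erczi, Cs\'aji and Kir\'aly studied how to make a prescribed solution weakly stable by changing the agents' values as little as possible in the $\ell_1$-norm. We ask how much change can be necessary when the solution may be chosen freely. We consider simple graphs with $n$ agents and arbitrary capacities, where the obvious bounds for values in $[0,1]$ are quadratic in $n$.

We show that every instance with strict preferences has a stable solution after at most one exchange of two entries in each preference list. The exchanges can be found in polynomial time. For values in $[0,1]$, the same algorithm achieves weak stability by changing the values of each agent by at most $1$ in total, which is best possible.

We then determine the worst-case total cost asymptotically. For values in $[0,1]$, a total change of $n/2$ always suffices, and no constant smaller than $1/2$ works for all capacities. This upper bound comes from a fixed point argument and is not algorithmic.

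Finally, we forbid changes on the edges of the chosen solution. For values in $[0,1]$, a total change of $4n/3$ still suffices, while $(1/2-o(1))n$ may be needed even with unit capacities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gale and Shapley~\cite{gs} proved that every marriage market has a stable matching, and observed that this fails for the roommates problem. It therefore also fails for the capacitated version, known as the stable fixtures problem~\cite{is}. One remedy is to change the instance until a stable outcome appears.

B\'erczi, Cs\'aji and Kir\'aly~\cite{bck} examined several such changes. They removed agents so that \emph{some} stable outcome exists, and they bribed agents so that a \emph{given} outcome becomes stable. In their bribery model, each agent assigns a real value to each possible partner, and changing a value from $a$ to $b$ costs $|a-b|$. We combine the goal of the first problem with the tool of the second: if all values lie in $[0,1]$, what budget guarantees that some outcome can be made weakly stable? Deciding whether the budget $0$ suffices is NP-complete~\cite{ronn}. Multiplicative approximations are thus ruled out unless P${}={}$NP, and we look for absolute bounds.

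\paragraph{Previous work.}

Making a given matching stable by few swaps was studied by Boehmer et al.~\cite{bbhn} and Eiben et al.~\cite{eiben}. For the $\ell_1$-norm, B\'erczi et al.~\cite{bck} gave an exact algorithm in bipartite graphs and a $2$-approximation in general. Jagadeesan et al.~\cite{jwwjs} used the least stabilizing subsidy to measure the instability of a given bipartite matching. Worst-case subsidies have been studied for cooperative games with transferable utility~\cite{bachrach} and for envy-free allocation~\cite{brustle}.

With unit capacities, Tan~\cite{tan} showed that it suffices to delete one agent from each odd cycle of a stable partition, hence at most $n/3$ agents. With larger capacities, optimal deletion is NP-hard~\cite{bck}, but it suffices to change each capacity by at most one; see Cs\'aji~\cite{csaji}, Glitzner and Manlove~\cite{gm}, and Glitzner~\cite{glitzner}. This does not directly give cheap bribes. An agent whose capacity was reduced has a free place in the original instance, so it accepts any partner whatever its values are, and it can be in linearly many blocking edges~\cite{glitzner}.

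Abraham et al.~\cite{abm} studied matchings with few blocking edges. Another relaxation bounds the number of ranks that both members of a blocking pair can gain. The worst case of this quantity is linear in $n$; see Hegarty~\cite{hegarty} for the exact value and its history.

\paragraph{Our results.}

Raising the values on a maximal solution to $1$ makes it weakly stable, at a cost of at most the sum of the capacities. This can be linear in $n$ for a single agent and quadratic in total. We know of no earlier bound of smaller order for general capacities. Our bounds hold for all simple graphs and do not depend on the capacities.

First, we give a polynomial-time algorithm that makes any instance with strict preferences solvable by exchanging at most one pair of entries in each list. For values in $[0,1]$, it raises at most one value and lowers at most one value of each agent, at a cost of at most $1$ per agent. The bound $1$ is tight.

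Second, we show that the worst-case total cost for values in $[0,1]$ is $(1/2-o(1))n$. The upper bound $n/2$ is easy for unit capacities, and the point is that it survives unchanged for arbitrary ones. Its proof gives no efficient algorithm. The lower bound $(1/2-\eta)n$ uses complete graphs and a uniform capacity that depends only on $\eta$. For unit capacities we only locate the constant between $1/3$ and $1/2$.

Third, we treat the variant, also considered in~\cite{bck} for a given matching, in which the values on the matching must not change. Here a linear bound is not obvious even in the classical roommates problem, since each blocking edge has to be paid for separately. We prove, again nonconstructively, that $4n/3$ suffices for values in $[0,1]$, and that $(1/2-o(1))n$ can be necessary.
\medskip

Section~\ref{sec:prelim} collects the definitions and the two classical theorems that we use. The bounds for individual agents are proved in Section~\ref{sec:ind}, and the bounds on the total cost in Section~\ref{sec:total}. Section~\ref{sec:fixed} deals with fixed values on the matching.

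\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}

Throughout, $G=(V,E)$ is a simple graph and $n=|V|$. The vertices are also called \emph{agents}. For $F\subseteq E$, we write $F(v)$ for the edges of $F$ at $v$. For $B\subseteq V$, the sets $E[B]$ and $\delta(B)$ consist of the edges with two ends and with exactly one end in $B$, respectively. For a vector $x$ and a set $S$ of indices, $x(S)=\sum_{i\in S}x_i$. The unit vector of $v$ is $\chi_v$, and $a^+=\max\{a,0\}$.

\paragraph{Stable matchings.}

Each agent $v$ has a positive integer \emph{capacity} $q(v)$ and a nonnegative \emph{value} $p_v(e)$ for each $e\in E(v)$. A set $M\subseteq E$ is a \emph{$q$-matching} if $|M(v)|\le q(v)$ for all $v$, and $v$ is \emph{saturated} if equality holds. An edge $e\notin M$ is \emph{dominated} at its end $v$ if $v$ is saturated and $p_v(e)\le p_v(f)$ for all $f\in M(v)$. An edge outside $M$ that is dominated at neither end is \emph{blocking}, and $M$ is \emph{weakly stable} if there is no blocking edge. If no agent has two equal values, the preferences are \emph{strict}, and we simply say \emph{stable}. The cost of new values $p'$ is
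\[
\cost(p')=\sum_{v\in V}\cost_v(p'),\qquad\text{where}\qquad \cost_v(p')=\sum_{e\in E(v)}|p'_v(e)-p_v(e)|.
\]

\paragraph{The $q$-matching polytope.}

We call $(B,F)$ an \emph{odd pair} if $B\subseteq V$, $F\subseteq\delta(B)$, and $q(B)+|F|$ is odd. For $x\in\mathbb R^E$, let $D_{B,F}(x)=q(B)+|F|-2x(E[B]\cup F)$. Equivalently,
\begin{equation}\label{eq:D}
D_{B,F}(x)=\sum_{v\in B}\bigl(q(v)-x(E(v))\bigr)+x(\delta(B)\setminus F)+\sum_{e\in F}(1-x_e).
\end{equation}
The next theorem can be found in~\cite[Chapter~33]{schrijver}.

\begin{Th}[Edmonds and Johnson]\label{thm:poly}
A vector $x\in[0,1]^E$ is a convex combination of characteristic vectors of $q$-matchings if and only if $x(E(v))\le q(v)$ for all $v\in V$ and $D_{B,F}(x)\ge1$ for all odd pairs $(B,F)$.
\end{Th}

\paragraph{Fixed points.}

We need the following case of Kakutani's theorem~\cite{kakutani}.

\begin{Th}[Kakutani]\label{thm:kak}
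Let $Q$ be a product of finitely many compact intervals, and let $\Phi$ assign a nonempty convex subset of $Q$ to each point of $Q$. If $\Phi$ has a closed graph, then $\xi\in\Phi(\xi)$ for some $\xi\in Q$.
\end{Th}

We always define $\Phi$ coordinate by coordinate. A coordinate $\xi_i\in[a,b]$ is \emph{driven by} a continuous function $\gamma\colon Q\to\mathbb R$ if its image is the point of $[a,b]$ nearest to $\xi_i+\gamma(\xi)$. At a fixed point we then have $\gamma(\xi)\ge0$ unless $\xi_i=a$, and $\gamma(\xi)\le0$ unless $\xi_i=b$.

\section{Individual modifications}
\label{sec:ind}

In this section we show that no agent has to change more than two entries.

\begin{Th}\label{thm:ind}
For any simple graph and any capacities, the following can be done in polynomial time.
\begin{itemize}\itemsep0em
\item[(a)] Given strict preferences, exchange at most one pair of entries in each preference list, and find a $q$-matching that is stable for the new lists.
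\item[(b)] Given values $p$, find values $p'$ and a $q$-matching that is weakly stable for $p'$, such that each agent $v$ has at most one value raised and at most one value lowered, and $\cost_v(p')$ is at most the difference between the largest and the smallest value of $v$.
\end{itemize}
\end{Th}

\begin{proof}
In case (b), break the ties arbitrarily. As in the algorithm of Tan and Hsueh~\cite{th}, we build the solution incrementally by sequences of proposals. The difference is that an agent may keep one place empty, or fill it with a partner from far down its list.

Let $c\in\mathbb Z_{\ge0}^V$, let $M$ be a $c$-matching, and for each $v$ let $A_v\subseteq E(v)$ be an initial segment of the list of $v$. We call $v$ \emph{open} if $|M(v)|<c(v)$, and we say that $v$ \emph{wants} $u$ if $uv\in A_v\setminus M$. The \emph{deficit} of $v$ is $\df(v)=c(v)-|M\cap A_v|\ge0$. The pair $(M,A)$ is a \emph{$c$-configuration} if
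\begin{itemize}\itemsep0em
\item[(C1)] no two agents want each other,
\item[(C2)] every agent $v$ has $\df(v)\le1$ or $A_v=E(v)$,
\item[(C3)] every agent wants at most one open agent, and no open agent wants an open agent.
\end{itemize}
Empty sets form a configuration for $c=0$. Algorithm~\ref{alg} increases one capacity by one. In it, $u$ is called the \emph{active} agent. The vector $c+\chi_u$ is the same at the start of each iteration, and it equals $c$ when the algorithm stops.

\begin{algorithm}[ht]
\caption{Increasing a capacity.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A $c$-configuration $(M,A)$ and an agent $u$.
\Statex \textbf{Output:} A $(c+\chi_u)$-configuration.
\Loop
  \If{$u$ wants an open agent $v$} \Comment{Rule 1}
    \State \Call{Offer}{$v$}
  \ElsIf{$\df(u)\ge1$ and $A_u\ne E(u)$} \Comment{Rule 2}
    \State Add to $A_u$ the best edge $uv$ of $E(u)\setminus A_u$.
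    \State \textbf{if} $uv\notin M$, and $v$ is open or wants $u$, \textbf{then} \Call{Offer}{$v$}
  \ElsIf{$u$ is wanted by an agent $v$ that is open or wants an open agent} \Comment{Rule 3}
    \State \Call{Offer}{$v$}
  \Else \Comment{Rule 4}
    \State Increase $c(u)$ by one and stop.
  \EndIf
\EndLoop
\Procedure{Offer}{$v$}
  \State Add $uv$ to $M$ and increase $c(u)$ by one. If $v$ was open, stop the algorithm.
  \State Let $vw$ be the worst edge of $M(v)$ for $v$. Delete it from $M$ and decrease $c(w)$ by one.
  \State Delete $vw$ and all worse edges from $A_v$, and make $w$ the active agent.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{Claim}\label{cl:inv}
After each iteration, $(M,A)$ is a configuration for the current $c$. Moreover, each iteration other than the last has the following properties.
\begin{itemize}\itemsep0em
\item[(i)] The set of open agents is unchanged, and nobody starts wanting an open agent.
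\item[(ii)] Deficits increase only under Rule~3, and a set $A_v$ shrinks only if $\df(v)=0$.
\end{itemize}
\end{Claim}
\begin{claimproof}
An offer to an open agent creates no new open agent. Any other offer leaves $c(\cdot)-|M(\cdot)|$ unchanged at every agent. In both cases $M$ remains a $c$-matching.

An agent can start wanting another in only two ways. Either $u$ starts wanting $v$ under Rule~2 when no offer is made, or $w$ starts wanting $v$ when $vw$ is deleted. In both cases $v$ is not open and does not want the other agent. Hence Rules~1--3 preserve (C1) and (C3), and (i) holds. Rule~4 makes $u$ open, and it preserves (C3) because Rules~1 and~3 did not apply.

It remains to check the deficits. Under Rule~3 somebody wants $u$, so $A_u\ne E(u)$ by (C1), and thus $\df(u)=0$. Therefore adding $uv$ and increasing $c(u)$ raises $\df(u)$ to $1$ under Rule~3. Under Rules~1 and~2 it leaves $\df(u)$ unchanged, as $uv\in A_u$. Enlarging $A_u$ does not increase $\df(u)$, and deleting $vw$ while decreasing $c(w)$ does not increase $\df(w)$.

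Consider the recipient $v$ of an offer. If $v$ is open, it only gains an edge. Otherwise $uv\in A_v$. If $vw\notin A_v$, then $A_v$ is unchanged and $\df(v)$ decreases. If $vw\in A_v$, then $\df(v)=0$ both before and after the offer. Finally, Rule~4 is used only if $\df(u)=0$ or $A_u=E(u)$. This proves (C2) and (ii).
\end{claimproof}

\begin{Claim}\label{cl:time}
Algorithm~\ref{alg} stops after at most $(2|E|+1)^2$ iterations.
\end{Claim}
\begin{claimproof}
Suppose that $v$ receives an offer under Rule~3 and the algorithm does not stop. Then $v$ wants an open agent, and by (i) it has done so from the start. So $v$ has never been active, as Rule~1 would have stopped the algorithm. Until $v$ becomes active, the set $A_v\cup M(v)$ does not grow, and it loses an edge at each offer to $v$. Hence Rule~3 is used at most $2|E|$ times before the last iteration.

All other iterations before the last use Rule~2. During a run of consecutive such iterations, no deficit increases by (ii). A set $A_v$ grows only when $\df(v)\ge1$ and shrinks only when $\df(v)=0$, so within the run it never grows after shrinking. Each iteration adds an edge to some $A_v$, so the run has length at most $2|E|$.
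\end{claimproof}

We may assume that $q(v)\le n$ for all $v$. By Claims~\ref{cl:inv} and~\ref{cl:time}, we obtain a $q$-configuration in polynomial time. We then add edges between open agents until $M$ is a maximal $q$-matching, which preserves (C1)--(C3).

Let $v$ be saturated. By (C2), there is at most one edge $e_v^+\in M(v)\setminus A_v$. By (C3), there is at most one edge $e_v^-\in A_v\setminus M$ whose other end is unsaturated. Let $K_v$ be obtained from $A_v$ by adding $e_v^+$ and removing $e_v^-$, whenever these exist. Then $M(v)\subseteq K_v$.

Every edge $e\notin M$ lies outside $K_v$ for some saturated end $v$. Indeed, by (C1) we can write $e=uv$ with $e\notin A_u$. If $u$ is saturated, then $e\notin K_u$. Otherwise $v$ is saturated by maximality, and either $e\notin A_v$ or $e=e_v^-$. It therefore suffices to bring $K_v$ to the top of the list of each saturated agent $v$.

For (a), exchange $e_v^+$ and $e_v^-$ if both exist. If only $e_v^+$ exists, exchange it with the best edge outside $A_v$. If only $e_v^-$ exists, exchange it with the worst edge of $A_v$. Exchanging an edge with itself means doing nothing.

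For (b), choose $\theta_v$ between the smallest and the largest value of $v$ so that the values on $A_v$ are at least $\theta_v$ and the others are at most $\theta_v$. Raise the value of $e_v^+$ and lower the value of $e_v^-$ to $\theta_v$. This costs at most $(\theta_v-\min p_v)+(\max p_v-\theta_v)$.
\end{proof}

\begin{Rem}\label{rem:triangle}
The bound in (b) is tight. Take a triangle $v_1v_2v_3$ with unit capacities, where each agent assigns $1$ to the cyclically next agent and $0$ to the previous one. For any new values, a weakly stable matching is a single edge, say $v_1v_2$. Then $v_2v_3$ must be dominated at $v_2$, which forces $\cost_{v_2}(p')\ge1$.
\end{Rem}

\section{Total cost}
\label{sec:total}

We now consider the problem $\ell_1$-\textsc{min-pm} of~\cite{bck} with the matching moved from the input to the output.

\searchprob{$\ell_1$-min-stab}
{A simple graph $G=(V,E)$, capacities $q$, and values $p$ in $[0,1]$.}
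{Values $p'$ of minimum cost for which some $q$-matching is weakly stable.}

We denote the minimum by $\OPT$. Theorem~\ref{thm:ind} gives $\OPT\le n$, and disjoint copies of the triangle in Remark~\ref{rem:triangle} have $\OPT=n/3$. Neither constant is the right one. We begin with the lower bound.

\begin{Th}\label{thm:lower}
Let $r\ge3$ be odd. For every sufficiently large odd $k$, there is an instance of $\ell_1$-\textsc{min-stab} on the complete graph with $n=k^2$ agents, all of capacity $r$, such that $\OPT\ge(1/2-2/\sqrt r)\,n$.
\end{Th}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and split the agents into classes $V_i$ ($i\in\mathbb Z_k$) of size $k$. For $u\in V_i$ and $v\in V_j$, let
\[
p_u(uv)=\begin{cases}\varepsilon&\text{if }j=i,\\ 1&\text{if }j-i\in\{1,\dots,(k-1)/2\},\\ 0&\text{otherwise.}\end{cases}
\]
Thus an edge between two classes has value $1$ at one end and $0$ at the other. Let $M$ be weakly stable for $p'$. We may assume that $\cost(p')\le n/2$.

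Call $v$ \emph{poor} if it is unsaturated or $p'_v(f)<\varepsilon/2$ for some $f\in M(v)$. Let $P_i$ be the number of poor agents in $V_i$, and let $P=\sum_iP_i$. An edge outside $M$ between two poor agents of one class is dominated, so one of its values was lowered by more than $\varepsilon/2$. The number of such edges is at least $\sum_iP_i(P_i-1-r)/2\ge P(P/k-1-r)/2$. Hence $P(P/k-1-r)\le2k^2/\varepsilon$, and so $P=O(k^{3/2})=o(n)$ for fixed $r$ and $\varepsilon$.

Call $u$ \emph{rich} if it is saturated and $p_u(f)=1$ for all $f\in M(u)$. If there are $R$ rich agents, they are incident to $rR$ edges of $M$, each having original value $0$ at its other end. For at most $rP$ of these edges the other end is poor. On each of the rest, this value was raised by at least $\varepsilon/2$, so there are at most $n/\varepsilon$ of them. Thus $R\le P+n/(r\varepsilon)$.

As $nr$ is odd, some agent $v$ is unsaturated. There are $(n-k)/2$ agents $u$ with $p_u(uv)=1$. If such an agent is neither rich nor a partner of $v$, then $uv$ is dominated at $u$, and $p_u(f)\le\varepsilon$ for some $f\in M(u)$. This forces $\cost_u(p')\ge1-\varepsilon$, and therefore
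\begin{equation}\label{eq:lower}
\cost(p')\ge(1-\varepsilon)\Bigl(\frac{n-k}{2}-r-R\Bigr).
\end{equation}
For $\varepsilon=1/\sqrt r$, the right-hand side is at least $(1-\varepsilon)(1/2-\varepsilon-o(1))n$, which exceeds $(1/2-2\varepsilon)n$ for large $k$.
\end{proof}

For the upper bound we round a fractional solution given by a fixed point theorem, a general strategy familiar from Nguyen and Vohra~\cite{nv}. Their rounding changes the capacities, which we are not allowed to do. Instead, we keep the fractional solution far enough from the trivial constraints that it satisfies all the inequalities of Theorem~\ref{thm:poly}. Any decomposition into $q$-matchings will then do.

\begin{Th}\label{thm:upper}
Every instance of $\ell_1$-\textsc{min-stab} has $\OPT\le n/2$.
\end{Th}
\begin{proof}
We first associate some quantities with a vector $t\in[-1,2]^V$ of \emph{thresholds}. Let $\tau_v$ be the point of $[0,1]$ nearest to $t_v$, and put
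\[
\omega_v=1-\tau_v,\qquad g_v(e)=(p_v(e)-\tau_v)^+,\qquad h_{uv}=(g_u(uv)-g_v(uv))^+,
\]
where $h_{uv}=0$ if $uv\notin E$. Then
\begin{equation}\label{eq:h}
0\le h_{uv}\le\omega_u\qquad\text{and}\qquad h_{uv}h_{vu}=0.
\end{equation}
Let $\psi(H)=(H-1)/(2H^2)$. On $[1,\infty)$, this function attains its maximum $1/8$ at $H=2$ and decreases afterwards. Define
\[
H_v=\max\Bigl\{1,\sum_uh_{uv}\Bigr\},\qquad \rho_v=\psi(H_v),\qquad \sigma_v=\frac1{2H_v}-\tau_v\rho_v,\qquad m_{uv}=\rho_vh_{uv}+\rho_uh_{vu}.
\]
All of these depend continuously on $t$, and
\begin{equation}\label{eq:rho}
\rho_vH_v+\frac1{2H_v}=\frac12,\qquad 0\le\rho_v\le\frac1{2H_v},\qquad 0\le\sigma_v\le\frac1{2H_v},\qquad 0\le m_{uv}\le\frac18.
\end{equation}
Our fractional solution will leave capacity at least $\sigma_v$ unused at $v$, and its value on an edge $e$ will be at distance at least $m_e$ from both $0$ and $1$. The following weighted count, in the spirit of the Caro--Wei bound (see~\cite{as}), shows that these margins are large enough.

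\begin{Claim}\label{cl:cut}
For every $t$ and every $B\subseteq V$ with $|B|\ge3$, we have $\sigma(B)+m(\delta(B))\ge1$.
\end{Claim}
\begin{claimproof}
Let $b=|B|$ and $W=\omega(B)$. For $v\in B$ let $y_v=\sum_{u\in B}h_{uv}$, so that $y_v\le\min\{H_v,W-\omega_v\}$. If $\rho_v>0$, then $\sum_{u\notin B}h_{uv}=H_v-y_v$. By~\eqref{eq:rho},
\[
\sigma(B)+m(\delta(B))\ge\sum_{v\in B}\bigl(\sigma_v+\rho_v(H_v-y_v)\bigr)=\sum_{v\in B}\Bigl(\frac12-\rho_v(\tau_v+y_v)\Bigr)=:S.
\]
Since $\rho_v\le1/8$, we have $S\ge1$ whenever $T:=\sum_{v\in B}(\tau_v+y_v)\le4b-8$.

Suppose first that $b\le6$, and number the agents of $B$ so that $\omega_1\ge\dots\ge\omega_b$. By~\eqref{eq:h}, a pair $i<j$ contributes at most $\omega_i$ to $y(B)$. Hence
\[
T\le b+\sum_{i=1}^b(b-1-i)\,\omega_i\le b+\frac{(b-1)(b-2)}2=4b-8+\frac{(b-3)(b-6)}2\le4b-8.
\]
If $b\ge7$ and $W\le2$, then $T\le(b-W)+(b-1)W\le3b-4\le4b-8$.

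It remains to consider $b\ge7$ and $W>2$. We write
\[
S=\sum_{v\in B}\omega_v\Bigl(\frac12-\rho_vy_v\Bigr)+\sum_{v\in B}\tau_v\Bigl(\frac12-\rho_v(1+y_v)\Bigr).
\]
Let $\bar y_v=\max\{2,y_v\}\le W$. As $H_v\ge y_v$, we have $\rho_v\le\psi(\bar y_v)$. Consequently,
\[
\frac12-\rho_v(1+y_v)\ge\frac1{2\bar y_v^2}\ge\frac1{2W^2}\qquad\text{and}\qquad\frac12-\rho_vy_v\ge\varphi(y_v),
\]
where $\varphi(y)=1/2-y/8$ for $y\le2$ and $\varphi(y)=1/(2y)$ for $y\ge2$. The function $\varphi$ is differentiable and convex. Its tangent at $Y=\max\{2,W/2\}$ gives $\varphi(y)\ge1/Y-y/(2Y^2)$ for all $y\ge0$. By~\eqref{eq:h}, a pair $\{u,v\}$ contributes at most $\omega_u\omega_v$ to $\sum_{v\in B}\omega_vy_v$, so this sum is at most $W^2/2$. It follows that
\[
S\ge\frac WY-\frac{W^2}{4Y^2}+\frac{b-W}{2W^2}=1-\Bigl(1-\frac W{2Y}\Bigr)^2+\frac{b-W}{2W^2}.
\]
If $W\ge4$, the square vanishes and $b\ge W$. If $2<W<4$, the square equals $(1-W/4)^2\le1/W^2$, while $b-W\ge2$. In both cases $S\ge1$.
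\end{claimproof}

Next we choose the thresholds. For $e=uv$, let $d_e=\min\{p_u(e)-t_u,\ p_v(e)-t_v\}$. Apply Theorem~\ref{thm:kak} to the points $(t,x)\in[-1,2]^V\times[0,1]^E$ as follows. The coordinate $t_v$ is driven by $x(E(v))+\sigma_v-q(v)$. The image of $x_e$ is $\{1-m_e\}$ if $d_e>0$, it is $\{m_e\}$ if $d_e<0$, and it is $[m_e,1-m_e]$ if $d_e=0$. The images are nonempty and convex, and the graph is closed. From now on, $(t,x)$ is a fixed point.

Suppose that $t_v>1$. Then every edge $uv$ has $d_{uv}<0$ and $h_{vu}=0$. Thus $x(E(v))+\sigma_v\le\rho_vH_v+\sigma_v\le1/2<q(v)$, which is impossible when $t_v>-1$. Hence, for every $v$, we have $t_v\le1$ and $\tau_v=t_v^+$, and
\begin{equation}\label{eq:slack}
q(v)-x(E(v))\ge\sigma_v,\qquad\text{with equality unless }t_v=-1.
\end{equation}

\begin{Claim}\label{cl:lottery}
There is a random $q$-matching $M$ that contains each edge $e$ with probability $x_e$.
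\end{Claim}
\begin{claimproof}
By Theorem~\ref{thm:poly} and~\eqref{eq:slack}, it suffices to check that $D_{B,F}(x)\ge1$ for every odd pair. If $|B|\ge3$, this follows from~\eqref{eq:D}, \eqref{eq:slack} and Claim~\ref{cl:cut}, because $m_e\le x_e\le1-m_e$. If $|B|\le2$, then the degree constraints of $B$ form a $0$--$1$ matrix with at most two rows, which is totally unimodular. So $x$ is a convex combination of $0$--$1$ vectors satisfying these constraints. On each such vector, $D_{B,F}$ is a nonnegative odd integer.
\end{claimproof}

Extend $M$ arbitrarily to a maximal $q$-matching $M'$, and define $p'$ as follows. For $e\in M'$, replace $p_v(e)$ by $\max\{p_v(e),\tau_v\}$ at both ends $v$. For $e\notin M'$, choose among its ends saturated by $M'$ an end $v$ with the smallest $g_v(e)$, and replace $p_v(e)$ by $\min\{p_v(e),\tau_v\}$, at cost $g_v(e)$. Then $M'$ is weakly stable for $p'$.

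\begin{Claim}\label{cl:cost}
The expected cost of $p'$ is at most $n/2$.
\end{Claim}
\begin{claimproof}
For each edge $e=uv$, fix a \emph{head} $v$ with $g_v(e)\le g_u(e)$, so that $m_e=\rho_vh_{uv}$. Call $e$ \emph{high} if $d_e>0$, and \emph{low} otherwise. A low edge with head $v$ has $g_v(e)=0$ and $g_u(e)=h_{uv}$. Let $L_v\le H_v$ be the sum of $h_{uv}$ over the low edges with head $v$. Note that no value is raised on an edge with $d_e\ge0$. We charge three kinds of costs to the agents.

A high edge costs at most $1$, and only if it is not in $M$, which has probability $m_e$. We charge this to its head. The expected charge to $v$ is at most $\rho_v(H_v-L_v)$.

A low edge $e=uv\in M$ with head $v$ costs something only if $d_e<0$. In that case it is in $M$ with probability $m_e$. If $m_e>0$, then $g_u(e)>0$, so only the value at $v$ is raised, by at most $\tau_v$. The expected charge to $v$ is at most $\rho_v\tau_vL_v$.

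Finally, consider the low edges outside $M$. If such an edge is in $M'$, we charge each end $v$ with its own change, which is at most $\tau_v$. If it is not in $M'$, then it is free unless its head $v$ is unsaturated in $M'$, in which case we charge its cost $h_{uv}$ to $v$. These charges to $v$ add up to at most $(q(v)-|M(v)|)\max\{\tau_v,L_v\}$. If $t_v>-1$, this has expectation $\sigma_v\max\{\tau_v,L_v\}$ by~\eqref{eq:slack}. The same holds if $t_v=-1$, since then $\tau_v=0$, and $L_v=0$ because every edge with $h_{uv}>0$ is high.

Altogether, the expected charge to $v$ is at most
\[
\rho_v(H_v-L_v)+\rho_v\tau_vL_v+\sigma_v\max\{\tau_v,L_v\}.
\]
If $L_v\ge\tau_v$, this equals $\rho_v(H_v-L_v)+L_v/(2H_v)$. Otherwise it is at most $\rho_vH_v+\sigma_v$. Both are at most $1/2$ by~\eqref{eq:rho}.
\end{claimproof}

By Claim~\ref{cl:cost}, some outcome of $M$ gives $\cost(p')\le n/2$.
\end{proof}

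Adding isolated vertices to the instances of Theorem~\ref{thm:lower} covers every large $n$, so we get the following.

\begin{Cor}
The maximum of $\OPT$ over all instances with $n$ agents, arbitrary capacities and values in $[0,1]$ is $(1/2-o(1))n$.
\end{Cor}

\begin{Rem}
For unit capacities, Theorem~\ref{thm:upper} has a greedy proof, like the one in~\cite{bck} for preferences fixed on an independent set. Repeatedly match an agent to its best remaining neighbor, and raise the value of this edge to $1$ at the neighbor. We do not know whether $n/3$ always suffices in this case. For general capacities, we do not know whether cost $n/2$ can be achieved in polynomial time, whereas Theorem~\ref{thm:ind} achieves cost $n$.
\end{Rem}

\section{Fixed values on the matching}
\label{sec:fixed}

So far, raising a single value could eliminate many blocking edges at once. We now exclude this.

\searchprob{$\ell_1$-min-fixed-stab}
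{A simple graph $G=(V,E)$, capacities $q$, and values $p$ in $[0,1]$.}
{A $q$-matching $M$ and values $p'$ of minimum cost such that $p'$ agrees with $p$ on the edges of $M$, and $M$ is weakly stable for $p'$.}

The margins of the previous proof are now too expensive. We replace them by taxes on the odd pairs, which play the role of the dual variables in weighted matching.

\begin{Th}\label{thm:fixed}
Every instance of $\ell_1$-\textsc{min-fixed-stab} has a solution of cost at most $4n/3$. There are instances with unit capacities in which every solution costs at least $(1/2-o(1))n$.
\end{Th}
\begin{proof}
For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with $r=1$. No value on $M$ is raised, so $R\le P=o(n)$. Then~\eqref{eq:lower} gives $(1-\varepsilon)(1/2-o(1))n$ for every fixed $\varepsilon\in(0,1)$.

We turn to the upper bound. For an odd pair $(B,F)$, let $\kappa_{B,F}(e)$ be $1$ if $e\in E[B]$, $2$ if $e\in F$, and $0$ otherwise. Given a \emph{tax} $z_{B,F}\in[0,2]$ for each odd pair, let
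\[
p^z_v(e)=p_v(e)-\sum_{(B,F)\colon v\in B}z_{B,F}\,\kappa_{B,F}(e).
\]

\begin{Claim}\label{cl:tax}
There are taxes $z$, thresholds $t_v\ge-1/3$, and a $q$-matching $M$ such that
\begin{itemize}\itemsep0em
\item[(i)] $p^z_v(f)\ge t_v$ for all $v\in V$ and $f\in M(v)$,
\item[(ii)] every edge $e\notin M$ has an end $u$ with $p^z_u(e)\le t_u$,
\item[(iii)] every unsaturated agent $u$ has $t_u=-1/3$,
\item[(iv)] if $z_{B,F}>0$, then $D_{B,F}$ equals $1$ on the characteristic vector of $M$.
\end{itemize}
\end{Claim}
\begin{claimproof}
Apply Theorem~\ref{thm:kak} to the triples $(t,z,x)$ with $t\in[-1/3,2]^V$ and $x\in[0,1]^E$. Let $t_v$ be driven by $x(E(v))-q(v)$, and $z_{B,F}$ by $1-D_{B,F}(x)$. The image of $x_e$ is $\{1\}$, $\{0\}$ or $[0,1]$ according to whether $\min_{v\in e}(p^z_v(e)-t_v)$ is positive, negative or zero. Take a fixed point.

If $t_v=2$, then $x(E(v))=0$. So $x(E(v))\le q(v)$ for all $v$, with equality if $t_v>-1/3$. If $z_{B,F}=2$, then each edge of $E[B]\cup F$ has taxed value at most $-1$ at an end in $B$. Then $x(E[B]\cup F)=0$ and $D_{B,F}(x)=q(B)+|F|\ge1$. So $D_{B,F}(x)\ge1$ for all odd pairs, with equality if $z_{B,F}>0$.

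By Theorem~\ref{thm:poly}, $x$ is a convex combination of $q$-matchings. Let $M$ be one with a positive coefficient. Then $x_f>0$ for $f\in M$ and $x_e<1$ for $e\notin M$, which gives (i) and (ii). Every inequality of Theorem~\ref{thm:poly} that is tight for $x$ is tight for $M$, which gives (iii) and (iv).
\end{claimproof}

Call an odd pair \emph{taxed} if $z_{B,F}>0$. By (iv) and~\eqref{eq:D}, a taxed pair has exactly one \emph{defect}: an unused unit of capacity in $B$, an edge of $M$ in $\delta(B)\setminus F$, or an edge of $F\setminus M$. The vertex of $B$ at which the defect occurs is the \emph{root} of the pair, and the other vertices of $B$ are its \emph{members}.

Let $Z_v$ be the total tax of the taxed pairs having $v$ as a member. For saturated $v$, let $\pi_v=\min_{f\in M(v)}p_v(f)$. A member $v$ of $(B,F)$ is saturated and satisfies $M(v)\subseteq E[B]\cup F$. Hence (i) gives
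\begin{equation}\label{eq:load}
Z_v\le\pi_v+1/3\qquad\text{whenever }Z_v>0.
\end{equation}
We now make each edge $e=uv\notin M$ dominated, and charge the cost to members of taxed pairs. By (ii), we may assume that $p^z_u(e)\le t_u$.

Suppose first that $u$ is saturated, and let $f\in M(u)$ have value $\pi_u$. We lower $p_u(e)$ to $\pi_u$ if it is larger. By (i) we have $p^z_u(e)\le p^z_u(f)$, that is,
\[
p_u(e)-\pi_u\le\sum_{(B,F)\colon u\in B}z_{B,F}\bigl(\kappa_{B,F}(e)-\kappa_{B,F}(f)\bigr).
\]
A taxed pair cannot have both $e\in F$ and $f\in\delta(B)\setminus F$, as these would be two defects. So every positive term equals $z_{B,F}$ and is of one of two types. In the first, $e\in E[B]$ and $f$ is the defect, and we charge $z_{B,F}$ to the member $v$. In the second, $f\in E[B]$ and $e$ is the defect, and we charge $z_{B,F}$ to the member at the other end of $f$. In both types, $u$ is the root.

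Now suppose that $u$ is unsaturated. In every taxed pair with $u\in B$, the defect is the unused capacity of $u$, so $e\notin F$. By (iii), the pairs with $u,v\in B$ therefore have total tax $p_u(e)-p^z_u(e)\ge1/3$. The agent $v$ is a member of each such taxed pair, and in particular it is saturated. We lower $p_v(e)$ to $\pi_v$ if it is larger. This costs at most $1-\pi_v$, which we cover by charging $3(1-\pi_v)z_{B,F}$ to $v$ for each of these pairs.

A taxed pair charges each member $v$ at most once. Indeed, if the defect lies in $F\setminus M$, then only the defect edge causes a charge. Otherwise only the edge between $v$ and the root does, and $G$ is simple. By~\eqref{eq:load}, the total charge to $v$ is at most
\[
\Bigl(\pi_v+\frac13\Bigr)\max\{1,\,3(1-\pi_v)\}=\max\Bigl\{\pi_v+\frac13,\ \frac43-3\Bigl(\pi_v-\frac13\Bigr)^2\Bigr\}\le\frac43 .
\]
Summing over the agents completes the proof.
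\end{proof}

In the classical roommates problem, a weakly stable matching is perfect, and each blocking edge must be lowered at one end by at least the gain of that end. Theorem~\ref{thm:fixed} then takes the following form.

\begin{Cor}
Let $G$ be complete with $n$ even, and let all values lie in $[0,1]$. Then there is a perfect matching $M$ such that, with $\pi_v$ denoting the value of $v$ for its partner,
\[
\sum_{uv\in E\setminus M}\min\bigl\{(p_u(uv)-\pi_u)^+,\ (p_v(uv)-\pi_v)^+\bigr\}\le\frac{4n}3.
\]
\end{Cor}

\end{document}
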